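# An Ellipse-Perimeter Law and Lower Bounds on Stability Certificates for Current-Limited Inverters with Time-Varying Grid Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear current controller has to keep working when the current limiter of an inverter acts. Joswig-Jones and Zhang proved that it does at constant grid voltage if the closed-loop matrix is a Euclidean contraction, and they left varying grid voltage open. We ask how far their condition can be relaxed, in their two-state model, when both components of the grid voltage may vary.

For a lightly damped loop under fast sampling, the answer is geometric. The damping matrix defines an ellipse. Every feasible reference is tracked if its perimeter exceeds $2\pi$, and a bounded voltage variation defeats the controller if the perimeter is less than $2\pi$. In the same limit, and apart from the case of equality, polynomial Lyapunov functions of degree $2d$ certify exactly the $(d+1)$-point trapezoidal approximation of this law. At every sampling period, the set of tracking gains is not semialgebraic, so no finite system of matrix inequalities describes it. One $4\times4$ linear matrix inequality nevertheless bounds the worst-case decay factor to within 8.3%.

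## I. INTRODUCTION

Inverters are asked to support the grid during disturbances, which is also when their currents approach the limit that protects their switches. Because the limiter acts on the magnitude of the dq current, it changes the direction of the tracking error as well as its size. A controller that is stable without the limiter may therefore fail with it.

Joswig-Jones and Zhang [1] showed that a gain $K$ tracks every feasible constant setpoint if $\|A-BK\|_2<1$. They used this linear matrix inequality (LMI) to constrain a fit to predictive-control data, and listed variation of the grid voltage as future work. Later papers treat safety filters [2], feasible output regions [3], and varying grid voltage under voltage constraints [4].

Related questions are older. Hu and Lin [5] gave exact conditions for planar systems with componentwise saturation and zero reference. Recovery from overflow under a varying input is known in digital filtering as stability of the forced response [6], and circle-type sufficient conditions are available [7]. For general switched systems, stability need not be a semialgebraic property [8], exact planar conditions can be transcendental [9], and no fixed degree of polynomial Lyapunov function suffices [10]. These results do not locate the stability boundary of the inverter loop, whose only nonlinearity is one fixed limiter.

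In this paper, we locate that boundary for lightly damped, rapidly sampled loops with an arbitrarily varying grid voltage phasor (Theorem 1). In that regime we also find the exact reach of polynomial Lyapunov functions of every degree (Theorem 2). The condition of [1] turns out to be the one-point rule for the perimeter of an ellipse, and the best quadratic certificate is the two-point rule. We deduce that no finite algebraic condition is exact (Theorem 3). Finally, we show that a circle-type LMI is within a factor $\sec(\pi/8)$ of exact for every gain and sampling period (Theorem 4).

## II. SYSTEM MODEL

### A. Model

We use the model of [1], with currents in units of the limit and Euclidean norms throughout. Let $\mathrm{sat}(z)=z/\max(1,\|z\|)$ and
$$
A=\Big(1-\frac{R\Delta t}{L}\Big)I+\omega\Delta t\,J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$
The input matrix $B$ is invertible. With linear feedback and $M=A-BK$, the current obeys $x_{t+1}=\mathrm{sat}(Mx_t+c_t)$. Here $c_t$ collects the setpoint terms and $-\Delta t/L$ times the deviation of the grid voltage.

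Let the *reference* $r_t$ be a response without the limiter, so that $r_{t+1}=Mr_t+c_t$. Then
$$
x_{t+1}=\mathrm{sat}(r_{t+1}+Me_t),\qquad e_t=x_t-r_t. \tag{1}
$$
Both components of the grid voltage may vary, so any sequence $r_t$ can occur. A reference is *feasible* if $\sup_t\|r_t\|<1$. We call $M$, or $K$, *tracking* if $e_t\to0$ for every feasible reference and every $\|x_0\|\le1$.

### B. Current Saturation

We need two facts about the limiter. First, sat is the projection onto a disk containing $r_{t+1}$, so $e_{t+1}^\top(Me_t-e_{t+1})\ge0$. If $v_t$ is a unit vector along $e_t$, this gives
$$
\|e_{t+1}\|\le|v_{t+1}^\top Mv_t|\,\|e_t\|. \tag{2}
$$

Second, the reference can almost attain (2). Take a vector $z$, a unit vector $v$ with $v^\top Mz\ne0$, and $0<s<1$. For $\delta>0$, put
$$
z'=s(v^\top Mz)v,\quad \nu=Mz-z',\quad n=\nu/\|\nu\|,\quad r'=n-\delta z'. \tag{3}
$$
Then $\mathrm{sat}(r'+\delta Mz)=\mathrm{sat}(n+\delta\nu)=n$. So if the next reference value is $r'$, the error moves from $\delta z$ to $\delta z'$. Since $\nu^\top z'=(1/s-1)\|z'\|^2>0$, we also have
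$$
\|r'\|^2=1-2\delta\,n^\top z'+\delta^2\|z'\|^2<1 \tag{4}
$$
for small $\delta$. We call (3) a *steering step*.

### C. Worst-Case Decay

Let $\Gamma_N$ be the maximum of $\prod_{t<N}|v_{t+1}^\top Mv_t|$ over unit vectors $v_0,\dots,v_N$. Let $\Pi_N$ be the maximum over *cycles*, where $v_N=v_0$. By submultiplicativity, $\gamma(M)=\lim\Gamma_N^{1/N}$ exists. It is a joint spectral radius, and the next lemma is a reduction of the kind that is standard in absolute stability [11].

**Lemma 1.** *The supremum of $\|e_N\|/\|e_0\|$ over feasible references and initial states is $\Gamma_N$, and $\gamma=\sup_N\Pi_N^{1/N}$. The matrix $M$ is tracking if $\gamma<1$, and is not tracking if $\gamma>1$.*

*Proof:* The first claim follows from (2), and from $N$ steering steps with $r_0=0$ and $s\to1$. It implies tracking when $\gamma<1$.

Repeating a cycle gives $\Pi_N\le\gamma^N$. The eigenvalues of $yz^\top+zy^\top$ show that
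$$
\max_{\|v\|=1}|y^\top v|\,|z^\top v|=\tfrac12\big(\|y\|\|z\|+|y^\top z|\big). \tag{5}
$$
For $N\ge2$, apply (5) with $y=M^\top v_1$ and $z=Mv_{N-1}$ to replace both ends of an optimal chain by one vector. This gives $\Pi_N\ge\Gamma_N/2$, and the formula for $\gamma$ follows.

If $\gamma>1$, choose $N$ with $\Pi_N>1$ and steer around an optimal cycle with $s=\Pi_N^{-1/N}$. Then $z_N=\pm z_0$. For small $\delta$, we obtain a periodic feasible reference with a periodic nonzero error. ∎

## III. LYAPUNOV STABILITY

Let $\epsilon=\omega\Delta t$. We consider families
$$
M_\epsilon=I+\epsilon J-\epsilon^2S+O(\epsilon^3),\qquad S=\tfrac12\,\mathrm{diag}(\beta^2,\alpha^2),\quad \alpha\ge\beta>0. \tag{6}
$$
Any positive definite $S$ takes this form after a rotation, which commutes with $J$ and sat. The scaling describes the least damping that stabilizes the loop when $R=0$, the value used in the robust design of [1].

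Put $v(\phi)=(\cos\phi,\sin\phi)$ and
$$
h(\phi)=\sqrt{\beta^2\cos^2\phi+\alpha^2\sin^2\phi},\qquad
\ell=\frac1\pi\int_0^\pi h\,d\phi,\qquad
\ell_m=\frac1m\sum_{j=0}^{m-1}h\Big(\frac{j\pi}{m}\Big).
$$
Thus $2\pi\ell$ is the perimeter of the ellipse with semi-axes $\alpha$ and $\beta$, and $\ell_m$ is the $m$-point trapezoidal rule for $\ell$.

**Theorem 1.** *Consider the family (6).*

*(a) If $\ell>1$, then $M_\epsilon$ is tracking for all small $\epsilon>0$.*

*(b) If $\ell<1$, there is a constant $C$ such that, for all small $\epsilon>0$, some feasible reference with $\|r_{t+1}-r_t\|\le C\epsilon$ has a trajectory whose error stays bounded away from zero.*

In (b) we have $c_t=O(\epsilon)$, so the grid voltage that causes the failure stays bounded as $\Delta t\to0$. The reference comes close to the current limit, and the persistent error that we construct is small. Section V gives a large one for a different matrix.

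For comparison, $M_\epsilon^\top M_\epsilon=I+\epsilon^2(I-2S)+O(\epsilon^3)$. The threshold in [1] is therefore $\beta=\ell_1=1$, which asks the ellipse to contain the unit circle. The eigenvalues of $M_\epsilon$ are nonreal, and its determinant shows that the threshold without a limiter is $(\alpha^2+\beta^2)/2=1$.

The reason for a perimeter is that the limiter can hurry the error through well-damped directions and hold it back in poorly damped ones, at a quadratic cost. The worst angular speed at the threshold is $h(\phi)$, and its mean has to be compared with the natural speed 1. This balance is the one behind the Frank–van der Merwe threshold for dislocations in a crystal layer [12].

*Proof of Theorem 1:* Uniformly in $\phi$ and in bounded $\xi$, (6) gives
$$
\log\big(v(\phi+\epsilon\xi)^\top M_\epsilon v(\phi)\big)=\epsilon^2\big(\xi-\tfrac12\xi^2-\tfrac12h(\phi)^2\big)+O(\epsilon^3). \tag{7}
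$$
Let $g$ be smooth and $\pi$-periodic with mean 1, and let $F'=g-1$. Let $f_\epsilon$ be $\pi$-periodic with $f_\epsilon=\epsilon F+o(\epsilon)$ in the $C^1$ norm. Define
$$
W(\rho\,v(\phi))=\rho\,e^{f_\epsilon(\phi)},\qquad
\Phi(\phi,\phi')=|v(\phi')^\top M_\epsilon v(\phi)|\,e^{f_\epsilon(\phi')-f_\epsilon(\phi)}.
$$
By (2), each step multiplies $W(e_t)$ by at most a value of $\Phi$. By (7), for bounded $\xi$,
$$
\log\Phi(\phi,\phi+\epsilon\xi)=\frac{\epsilon^2}{2}\big(g^2-h^2-(\xi-g)^2\big)+o(\epsilon^2), \tag{8}
$$
where $g$ and $h$ are evaluated at $\phi$.

It remains to control larger steps. By periodicity, we may take $\Delta=\phi'-\phi$ in $[-\pi/2,\pi/2]$, where $\cos\Delta\le1-\Delta^2/3$. For some constant $C_1$, this gives
$$
\log\Phi\le-\Delta^2/3+C_1\epsilon|\Delta|+C_1\epsilon^2 .
$$
The right side is at most $-\epsilon^2$ once $|\Delta|/\epsilon$ exceeds a fixed constant. Together with (8), we conclude that for some $c>0$ and all small $\epsilon$,
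$$
|g|<h\ \text{ everywhere}\quad\Longrightarrow\quad W(e_{t+1})\le(1-c\epsilon^2)\,W(e_t). \tag{9}
$$

Taking $g=h/\ell$ and $f_\epsilon=\epsilon F$ proves (a). If $\ell<1$, the same choice has $g>h$, and (8) shows that steering at speed $\xi=g$ increases $W$. Appendix A turns this into a slowly varying reference and proves (b). ∎

### A. Polynomial Lyapunov Functions

By a *Lyapunov function* we mean a positive definite function $V$ of the error alone such that $V(e_{t+1})\le V(e_t)$ along (1) for every feasible reference.

**Theorem 2.** *Consider the family (6) and an integer $d\ge1$.*

*(a) If $\ell_{d+1}>1$, then for all small $\epsilon$ there is a homogeneous polynomial Lyapunov function of degree $2d$ that decreases geometrically.*

*(b) If $\ell_{d+1}<1$, then for all small $\epsilon$ there is no polynomial Lyapunov function of degree at most $2d$.*

*Moreover, $\ell_{d+1}<\ell$ whenever $\alpha>\beta$.*

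For quadratic functions, the threshold is $\ell_2=(\alpha+\beta)/2=1$. The last claim says that every degree misses some tracking loops at every unequal ratio of dampings. The proof uses the following lemma, proved in Appendix B.

**Lemma 2.** *For each $m\ge1$, there is a trigonometric polynomial $g_m$ of degree at most $m-1$ in $2\phi$ with $0\le g_m\le h$ and $g_m(j\pi/m)=h(j\pi/m)$ for all $j$. If $\alpha>\beta$, then $g_m<h$ at all other points.*

*Proof of Theorem 2:* Put $m=d+1$. The $m$-point rule is exact for trigonometric polynomials of degree at most $d$ in $2\phi$. Hence $g_m$ has mean $\ell_m$, which proves the last claim.

For (a), take $g=g_m/\ell_m$, so that $|g|<h$. Its function $F$ has degree at most $d$ in $2\phi$. Therefore
$$
V(\rho\,v(\phi))=\rho^{2d}\big(1+2d\epsilon F(\phi)\big)
$$
is a homogeneous polynomial of degree $2d$, and it is positive definite for small $\epsilon$. Now apply (9) to $W=V^{1/(2d)}$.

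For (b), suppose that polynomial Lyapunov functions of degree at most $2d$ exist along a sequence $\epsilon\to0$. The lowest nonzero homogeneous part of each is nonnegative. Write it as $\rho^{2k}U_\epsilon(\phi)$, and pass to a subsequence on which $k\le d$ is fixed. Apply one steering step and let $\delta\to0$, then $s\to1$. This gives
$$
|v(\phi')^\top M_\epsilon v(\phi)|^{2k}\,U_\epsilon(\phi')\le U_\epsilon(\phi)\qquad\text{for all }\phi,\phi'. \tag{10}
$$
A zero of $U_\epsilon$ would force it to vanish on an interval, and so identically. Thus $U_\epsilon>0$. Normalize $U_\epsilon(0)=1$ and put $f_\epsilon=(2k)^{-1}\log U_\epsilon$.

By (7) and (10), $f_\epsilon$ changes by $O(\epsilon^2)$ over any interval of length $\epsilon$. Hence $f_\epsilon=O(\epsilon)$ uniformly. The functions $(U_\epsilon-1)/(2k\epsilon)$ are then bounded in a finite-dimensional space, so a subsequence converges in $C^1$ to some $F$ of degree at most $d$ in $2\phi$. Along it, $f_\epsilon=\epsilon F+o(\epsilon)$ in $C^1$.

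Put $g=1+F'$. Inequality (10) says that $\Phi\le1$, so (8) with $\xi=g(\phi)$ gives $g^2\le h^2$. Since $g$ has mean 1,
$$
1=\frac1m\sum_{j=0}^{m-1}g\Big(\frac{j\pi}{m}\Big)\le\ell_m ,
$$
a contradiction. ∎

### B. No Finite Algebraic Condition Is Exact

A set is semialgebraic if it is a finite Boolean combination of solution sets of polynomial inequalities. By the Tarski–Seidenberg theorem, quantifying over real variables preserves this property [13].

**Theorem 3.** *Fix $A$ and an invertible $B$. The set of tracking gains $K$ is not semialgebraic. In particular, it is not described by any finite system of linear, bilinear or polynomial matrix inequalities, even with auxiliary variables.*

*Proof of Theorem 3:* The map $K\mapsto A-BK$ is an affine bijection, so it suffices to consider the set of tracking matrices. Suppose that it is semialgebraic. Then so is the set $Z$ of pairs $\alpha\ge\beta>0$ for which $I+\epsilon J-\epsilon^2S$ is tracking for all small $\epsilon$. By Theorem 1 and the homogeneity of $\ell$,
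$$
\ell(1,\beta)=1/\inf\{t:(t,t\beta)\in Z\},\qquad 0<\beta\le1,
$$
so $\ell(1,\beta)$ is a semialgebraic function of $\beta$. With $\alpha=1$, the function
$$
D(\beta)=\frac{\ell(1,\beta)-2/\pi}{\beta^2}=\frac2\pi\int_0^{\pi/2}\frac{\cos^2\phi}{h(\phi)+\sin\phi}\,d\phi
$$
is then semialgebraic too. Fatou's lemma gives $D(\beta)\to\infty$ as $\beta\to0$. Since $h\ge\beta$ and $\sin\phi\ge2\phi/\pi$, we also have
$$
D(\beta)\le\log(1+1/\beta). \tag{11}
$$
By its Puiseux expansion [13], a semialgebraic function that tends to infinity at $0$ grows like a positive power of $1/\beta$. This contradicts (11). ∎

## IV. CONTROLLER DEVELOPMENT

Theorem 3 means that a convex design constraint of finite size can at best be nearly exact. For $\lambda>0$, consider
$$
\begin{bmatrix}P&(A-BK)^\top\\A-BK&2\lambda I-P\end{bmatrix}\succeq0,\qquad P=P^\top. \tag{12}
$$
This is linear in $(K,P,\lambda)$, so with $\lambda<1$ it can replace the constraint in the regression of [1]. That constraint is the case $P=\lambda I$.

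Ando's theorem [14] states that (12) has a Hermitian solution $P$ exactly when $\lambda$ is at least the numerical radius
$$
w(M)=\max\{|\zeta^*M\zeta|:\zeta\in\mathbb C^2,\ \|\zeta\|=1\}.
$$
Since $M$ is real, we may replace $P$ by its real part. The sufficiency of $w(M)<1$ is a form of the circle criterion. What we add is the converse bound.

**Theorem 4.** *Every real $2\times2$ matrix satisfies*
$$
\gamma(M)\le w(M)\le\sec(\pi/8)\,\gamma(M)<1.083\,\gamma(M)\qquad(M\ne0).
$$
*Also $\|M\|\le2\gamma(M)$, and the constant 2 is attained.*

Thus (12) certifies every gain with $\gamma\le0.92$, while the condition of [1] rejects some gains with $\gamma=1/2$.

*Proof of Theorem 4:* For unit vectors, (12) gives
$$
2|v_{t+1}^\top Mv_t|\le2\lambda+v_t^\top Pv_t-v_{t+1}^\top Pv_{t+1}.
$$
Summing around a cycle and using the inequality of arithmetic and geometric means gives $\Pi_N\le\lambda^N$. Hence $\gamma\le w$.

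After an orthogonal change of basis and possibly a change of sign,
$$
M=\begin{bmatrix}p+b&-q\\q&p-b\end{bmatrix},\quad p,b,q\ge0,\qquad
w^2=\max_{0\le\mu\le1}\big[(p+b\mu)^2+q^2(1-\mu^2)\big].
$$
Cycles of coordinate vectors of lengths one and two give $\gamma\ge p+b$ and $\gamma\ge q$. Therefore $\|M\|\le\sqrt{p^2+q^2}+b\le2\gamma$. If $p=0$ and $b=q$, then $\|M\|=2b$ and $\gamma=w=b$.

If $pb\ge q^2-b^2$, the maximum is at $\mu=1$, and $w=p+b=\gamma$. Otherwise, scale to $q=1$ and write $b=\sin\psi$ and $p=\tan\theta\cos\psi$, with $\theta,\psi\ge0$ and $\theta+\psi<\pi/2$. Then
$$
w=\sec\theta,\qquad \det M=w^2\cos^2\psi,\qquad p+b=w\sin(\theta+\psi).
$$
Choosing $v_t$ along $M^tv_0$ shows that $\Gamma_N\ge\|M^N\|$, so $\gamma\ge\sqrt{\det M}$. Our three lower bounds give
$$
\gamma/w\ge\max\{\cos\theta,\ \cos\psi,\ \sin(\theta+\psi)\}.
$$
This proves the claim outside the triangle $\theta,\psi\ge\pi/8$, $\theta+\psi\le3\pi/8$.

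In the triangle, use a cycle of length four with $v_0=(1,0)$ and $v_2=(0,1)$, and choose $v_1,v_3$ by (5). Both halves of the cycle have the same value, and
$$
\gamma^2\ge p+\tfrac12\sqrt{(\det M)^2+4b^2}\ge p+\frac{\det M+2b}{2\sqrt2}.
$$
Dividing by $w^2$ gives
$$
\frac{\gamma^2}{w^2}\ge\frac{2+\sqrt2}{8}\sin(2\theta+\psi)+\frac{2-\sqrt2}{8}\sin(2\theta-\psi)+\frac{\cos^2\psi+\sin\psi}{2\sqrt2}.
$$
On the triangle, $2\theta\pm\psi\in[0,\pi]$ and $\psi\le\pi/4$, so the right side is concave. Its values at the vertices $(\frac\pi8,\frac\pi8)$, $(\frac\pi4,\frac\pi8)$ and $(\frac\pi8,\frac\pi4)$ are $0.859\ldots$, $0.899\ldots$ and exactly $\cos^2(\pi/8)=0.853\ldots$. Hence $\gamma\ge w\cos(\pi/8)$ there as well. ∎

## V. NUMERICAL EXAMPLES

These examples are direct evaluations of the formulas above.

**Damping on one axis.** As $\beta\to0$, we have $\ell\to2\alpha/\pi$ and $\ell_m\to(\alpha/m)\cot(\pi/2m)$. Table I lists the resulting thresholds. The excess damping required at degree $2d$ is asymptotic to $\pi^4/(48d^2)$.

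*Table I. Threshold for the damping $\alpha^2/2$ in (6), as $\epsilon\to0$ and then $\beta\to0$.*

| Criterion | Threshold |
|---|---|
| Contraction condition of [1] | never satisfied |
| Quadratic Lyapunov function | $2$ |
| Quartic Lyapunov function | $3/2$ |
| Degree $2d$ | $\frac12(d+1)^2\tan^2\frac{\pi}{2(d+1)}$ |
| Tracking | $\pi^2/8\approx1.234$ |
| Stability without the limiter | $1$ |

For $(\alpha,\beta)=(1.7,0.1)$, we get $\ell_2=0.9$ and $\ell_3\approx1.015$. For small $\epsilon$, a quartic certificate exists and no quadratic one does. For $(1.5,0.1)$, (11) gives $\ell<0.98$. This loop is not tracking, although it is stable without the limiter.

**A large persistent error.** Let
$$
M=\begin{bmatrix}0.96&-1.28\\1.28&-0.96\end{bmatrix},
$$
whose spectral radius is about $0.85$. No feasible constant reference has a stuck state of the kind observed in [1]. Such a state would satisfy $(M-I)e=\mu x$ with $\mu\ge0$ and $e^\top x>0$, contradicting $M+M^\top\prec2I$. Yet
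$$
r_t=0.96\,(-J)^t(1,0)^\top,\qquad e_t=0.28\,J^t(0,1)^\top
$$
solve (1), because $\|x_t\|=1$ and $r_{t+1}+Me_t=1.28\,x_{t+1}$. The reference has a 4% margin, and the error remains at 28% of the limit.

## VI. CONCLUSIONS

We determined how far the contraction condition of [1] can be relaxed when the grid voltage phasor varies arbitrarily. For lightly damped loops under fast sampling, the limit is set by the perimeter of an ellipse, and each degree of polynomial Lyapunov function reaches one quadrature rule for it. No finite algebraic condition is exact, but one small LMI is within 8.3% of the worst-case decay factor at every sampling period.

We have not decided the equality cases in Theorems 1 and 2, nor found the best constant in place of $\sec(\pi/8)$. The sufficient conditions also cover constant references and variation of the voltage magnitude alone. The lower bounds use both voltage components and are not claimed for those narrower classes.

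## APPENDIX

### A. Proof of Theorem 1(b)

If $\alpha=\beta<1$, then $\|M_\epsilon x\|\ge\|x\|$ for small $\epsilon$, and $r_t=0$ works. Assume $\alpha>\beta$. Take $g=h/\ell$ and $f_\epsilon=\epsilon F$, and put $H=\max g^2$. Choose $\eta>0$ with
$$
\min g<1-\eta,\qquad \max g>1+\eta,\qquad g^2-h^2\ge6\eta^2 .
$$
Call an angle *free* if $|g-1|<\eta$, and *forced* otherwise. Since $g$ is strictly monotone between multiples of $\pi/2$, the two kinds form alternating intervals of positive length. Below, $c$ denotes positive constants independent of $\epsilon$ and $t$.

*The error.* We construct $z_t=\|z_t\|v(\phi_t)$, starting with $W(z_0)=1$ at the left end of a forced interval.

- If $\phi_t$ is free, put $z_{t+1}=M_\epsilon z_t$. The angle advances by $\epsilon+O(\epsilon^2)$.
- If $\phi_t$ is forced, steer to $\phi_{t+1}=\phi_t+\epsilon g(\phi_t)$ with $s=e^{-\theta_t\epsilon^2}$. Take $\theta_t=\eta^2$ if $W(z_t)\le1$, and $\theta_t=\Theta$ otherwise.

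Every maximal run of steps of one kind has length between $c_1/\epsilon$ and $c_2/\epsilon$, where $c_1,c_2>0$ do not depend on $\Theta$. Fix $\Theta=H(1+c_2/c_1)$.

By (8), $2\eta^2\epsilon^2\le\log\Phi\le H\epsilon^2$ at every step. The increment of $\log W$ is $\log\Phi$ at a free step and $\log\Phi-\theta_t\epsilon^2$ at a forced step. So $\log W$ falls only when it is positive, and it never drops below $-\Theta\epsilon^2$.

A free run raises $\log W$ by at most $Hc_2\epsilon$. In a forced run, either $\log W$ stays positive and falls by at least $(\Theta-H)c_1\epsilon=Hc_2\epsilon$, or it becomes nonpositive and then stays at most $H\epsilon^2$. By induction, each forced run ends with $\log W\le H\epsilon^2$. Hence $\|z_t\|=1+O(\epsilon)$ uniformly in $t$.

*The state.* At a forced step, the vector $\nu=M_\epsilon z_t-z_{t+1}$ has component $\epsilon(1-g(\phi_t))+O(\epsilon^2)$ along $Jv(\phi_{t+1})$. Its component along $v(\phi_{t+1})$ lies between two positive multiples of $\epsilon^2$. Since $|1-g|\ge\eta$, the unit vector $n_{t+1}=\nu/\|\nu\|$ satisfies
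$$
n_{t+1}=\pm Jv(\phi_{t+1})+O(\epsilon),\qquad n_{t+1}^\top z_{t+1}\ge c\epsilon ,
$$
with a constant sign in each run. Put $x_{t+1}=n_{t+1}$ after each forced step.

During each free run, move $x_t$ at constant speed from its last assigned value to the origin, and on to its next assigned value. The bounds on run lengths give $\|x_t\|\le1-c\epsilon$ at the intermediate times. They also give $\|x_{t+1}-x_t\|=O(\epsilon)$ throughout.

*The reference.* For $t\ge1$, put $r_t=x_t-\epsilon^2z_t$. After a forced step, (4) gives $\|r_t\|^2\le1-2c\epsilon^3+O(\epsilon^4)$. After a free step, $\|r_t\|\le1-c\epsilon+O(\epsilon^2)$. So the reference is feasible, and its increments are $O(\epsilon)$.

Equation (1) holds at forced steps by (3). It holds at free steps because $r_{t+1}+\epsilon^2M_\epsilon z_t=x_{t+1}$ lies in the disk. Starting the clock at $t=1$, the error $\epsilon^2z_t$ stays bounded away from zero. ∎

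### B. Proof of Lemma 2

Interpolating at quadrature nodes is the classical route to one-sided approximation [15]. We use an explicit formula because we also need $g_m\ge0$.

If $\alpha=\beta$, take $g_m=h$. Otherwise put $y=\cos2\phi$ and $\kappa=(\alpha^2-\beta^2)/2$, so that $h^2=\beta^2+\kappa(1-y)$. For $\tau>0$, the affine function $h^2+\tau$ of $y$ vanishes at $y_\tau=1+(\beta^2+\tau)/\kappa$. With $T_m$ the Chebyshev polynomial, define
$$
Q_\tau(y)=\frac{1}{h^2+\tau}\left(h^2-\tau\,\frac{1-T_m(y)}{T_m(y_\tau)-1}\right).
$$
The bracket vanishes at $y_\tau$, so $Q_\tau$ is a polynomial of degree at most $m-1$. For $|y|\le1$,
$$
0\le1-T_m(y)\le m^2(1-y)\le\frac{m^2h^2}{\kappa},\qquad
T_m(y_\tau)-1\ge m^2(y_\tau-1)\ge\frac{m^2\tau}{\kappa}.
$$
Therefore $0\le Q_\tau\le h^2/(h^2+\tau)$, with equality on the right exactly when $\cos2m\phi=1$. Since
$$
\frac1\pi\int_0^\infty\frac{h^2}{h^2+\tau}\,\frac{d\tau}{\sqrt\tau}=h,
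$$
the polynomial $g_m=\frac1\pi\int_0^\infty Q_\tau\,\tau^{-1/2}\,d\tau$ has the stated properties. ∎
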